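# MINIMAX TESTS FOR THE NUMBER OF COMPONENTS IN MIXTURES OF CONCAVE DENSITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider finite mixtures of densities on $\mathbb R^d$, each concave on its own unknown bounded convex support, and tests of at most $q$ components against at most $p>q$. No smoothness, identifiability or separation of the supports is assumed. For all fixed $d,q,p$ we determine the exponent of the minimax separation rate in $L_1$. On the line the rate is exactly $n^{-1/2}$. For $d\ge2$ it is, up to logarithms, $n^{-2/(d+3)}$ if $q=1$ and $n^{-2/(d+4)}$ if $q\ge2$. Testing homogeneity thus saves exactly one dimension over estimating the density. For symmetric concave components on the line, the rate for testing homogeneity is $n^{-4/9}$, up to a logarithm.

**Résumé.** Nous déterminons la vitesse minimax de séparation dans $L_1$ pour tester $q$ composantes contre $p>q$ dans un mélange de densités concaves sur des supports convexes bornés inconnus, à $d,q,p$ fixés. Elle vaut $n^{-1/2}$ sur la droite. En dimension $d\ge2$ elle vaut, à des logarithmes près, $n^{-2/(d+3)}$ si $q=1$ et $n^{-2/(d+4)}$ si $q\ge2$.

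Mathematics Subject Classification. 62G10, 62G20, 62H30, 52A41.

Keywords and phrases. Mixture models, concave densities, number of components, minimax test.

## 1. Introduction

Let $X_1,\dots,X_n$ be independent observations with density $g$ on $\mathbb R^d$ and empirical distribution $P_n$. We call *component* a function which is nonnegative and concave on a bounded open convex set, its support, and zero elsewhere. Let $\mathcal C_p$ be the cone of sums of at most $p$ components, and $\mathcal G_p$ the set of densities in $\mathcal C_p$. The components of a mixture are not identifiable in general, but their minimal number is well defined. We test
$$H_0:g\in\mathcal G_q\qquad\text{against}\qquad H_1:g\in\mathcal G_p,\quad \Delta_q(g):=\inf_{h\in\mathcal C_q}\|g-h\|_1\ge\rho .$$
Normalizing $h$ shows that the distance from $g$ to $\mathcal G_q$ lies between $\Delta_q(g)$ and $2\Delta_q(g)$. Fix $\alpha\in(0,1/2)$. The separation rate $\rho_n$ is the infimum of the $\rho$ for which some test, possibly randomized, has both error probabilities uniformly at most $\alpha$.

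Pons [21] extended likelihood ratio tests for contamination models [17] to nonparametric families. Section 3 of that paper considers one unknown concave symmetric density against a mixture of such densities. Under identifiability and uniform convergence conditions, it argues that the test keeps its parametric scaling, whatever the rate at which the null density is estimated. The full class does not satisfy the identifiability condition (see Section 5), but the underlying question remains: can the components be counted faster than the density can be estimated? A density in $\mathcal G_1$ cannot be estimated in $L_1$ faster than $n^{-2/(d+4)}$, since $\mathcal G_1$ contains all small $C^2$ perturbations of a strongly concave density that preserve its support and mass. We answer the question for every dimension and every pair of orders.

**Theorem 1.1.** *Let $1\le q<p$. There are $c,C>0$, depending only on $d,p,\alpha$, such that for all large $n$:*

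*(a) if $d=1$, then $c\,n^{-1/2}\le\rho_n\le C\,n^{-1/2}$;*

*(b) if $d\ge2$ and $q=1$, then $c\,(\log n)^{-4}n^{-2/(d+3)}\le\rho_n\le C(\log n/n)^{2/(d+3)}$;*

*(c) if $d\ge2$ and $q\ge2$, then $c\,(\log n)^{-2}n^{-2/(d+4)}\le\rho_n\le C(\log n/n)^{2/(d+4)}$.*

*The upper bounds are attained by affine invariant tests which do not depend on $p$ and have level $\alpha$ for every $n$.*

On the line we prove more: $\Delta_q(g)$ itself can be estimated at the rate $n^{-1/2}$, uniformly on $\mathcal G_p$ (Corollary 2.4). If the components on the line are also required to be symmetric, as in [21], homogeneity becomes harder to test, and the rate is $n^{-4/9}$ up to a logarithm (Theorem 5.1).

A sum of concave functions is concave, so a mixture can fail to be concave only across the boundaries of the supports. These boundaries are unknown, and a small defect on one of them may force a change of the density far away. We show that, for $q=1$, the change propagates only along segments on which the repairing functions are affine. This removes one dimension from the problem. For $q\ge2$ the repaired density must also be divided among the components. A martingale coupling does this on the line, and part (c) shows that the gain is lost in higher dimension.

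Tests for the presence of mixing under log-concavity are given in [11, 24], and location mixtures of one unknown symmetric density are studied in [2, 3, 13]. Minimax results on the order of Gaussian mixtures are in [12]. The rate $n^{-2/(d+4)}$ for estimating a log-concave density in $L_1$ is established, up to logarithms, in [16]. The results closest to ours point in opposite directions. Juditsky and Nemirovski [15] showed that testing convexity against smooth alternatives is nearly as hard as estimation. Daskalakis, Diakonikolas and Servedio [6] tested monotonicity against $k$-modal distributions on the integers at the parametric rate. We know of no earlier rates for the problem of Theorem 1.1.

Our tests reject when a confidence set for the distribution misses the null model, a principle developed by Donoho [8]. The new ingredients are the deterministic Theorems 2.3 and 3.5 and the constructions for the lower bounds. We do not close the logarithmic gaps, and we do not study computation.

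We write $|A|$ for the volume of a set and $\langle f\rangle_A$ for the mean of $f$ on it. We use John's theorem: a convex body contains an ellipsoid whose $d$-fold dilate about its centre contains the body. Comparison with a cone shows that a component $f$ with support $K$ satisfies
$$\sup f\le(d+1)|K|^{-1}\textstyle\int f.\tag{1.1}$$

## 2. Mixture models on the real line

In this section $C$ denotes absolute constants, and $\|\mu\|_{\mathcal I}=\sup_J|\mu(J)|$, where $J$ ranges over the intervals. Functions are identified with the measures they define.

### 2.1. Modification of the components

For $h$ concave and Lipschitz on $[a,b]$, let $t_h$ be the minimum of its one-sided tangent lines at $a$ and $b$. A function $u$ on $[a,b]$ is *admissible* for $h$ if it is concave, $u\le t_h$, and $u=h$ at $a$ and $b$. Such a function is Lipschitz and lies above the chord of $h$. If $h$ is concave on a larger interval, substituting $u$ for it on $[a,b]$ preserves concavity.

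**Lemma 2.1.** *Let $g,\tilde g,h$ be concave and Lipschitz on $[a,b]$, with $\|g-\tilde g\|_{\mathcal I}\le\varepsilon$. Let $t\ge h$ be a minimum of $k$ affine functions. There is a concave $u\le t$, equal to $h$ at $a$ and $b$, such that*
$$\int_a^b|g-u|\le\int_a^b|\tilde g-h|+Ck\varepsilon .$$

*Proof.* We change $h$ only by admissible substitutions on subintervals, staying below $t$. The intervals on which $t$ is affine can therefore be treated separately, and we assume that $k=1$.

Let $v$ be continuous and concave on a subinterval, with $v\le h$ at its two ends. Denote by $v^\sharp$ the least concave majorant of $v$ having the same end values as $h$. It is affine on each interval where it exceeds $v$. By concavity of $v$, no such interval lies between two points of contact. Hence $v^\sharp$ is either the chord of $h$, or is successively affine, equal to $v$, and affine, on three possibly degenerate intervals.

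*Step 1: simplification of $h$.* If $h\ge\tilde g$ everywhere, replace $h$ by $\tilde g^\sharp$, which lies between $\tilde g$ and $h$. Otherwise let $x_1,x_2$ be the first and last points of $\{h\le\tilde g\}$. Make the same replacement on $[a,x_1]$ and on $[x_2,b]$ when they are nondegenerate. On $[x_1,x_2]$ replace $h$ by $\min(\tilde g,t,t_h)$, where $t_h$ refers to this interval.

These substitutions are admissible and do not increase $|\tilde g-h|$ anywhere. Now $[a,b]$ consists of at most 15 intervals, on each of which $h$ is affine or equal to $\tilde g$.

*Step 2: an interval where $h$ is affine.* The concave function $g-h$ has constant sign on each of at most three subintervals. So $\int|g-h|\le\int|\tilde g-h|+3\varepsilon$, and we keep $h$.

*Step 3: an interval where $h=\tilde g$.* Put $s=\min(t,t_h)\ge h$ and $v=\min(g,s)$. The set $\{g>s\}$ is a union of at most three intervals, so
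$$\int(g-v)\le\int_{\{g>s\}}(g-h)\le3\varepsilon,\qquad\|v-h\|_{\mathcal I}\le4\varepsilon .$$
The function $u=v^\sharp$ is at most $s$, hence admissible and below $t$. If it is the chord, then $u\le h$ and $\int(u-v)\le4\varepsilon$.

Otherwise let $J$ be its initial affine interval, and $J'$ the first half of $J$. On $J$ the function $A=u-v$ is convex, nonnegative and zero at the right end, so it is nonincreasing. The function $B=u-h$ is convex and zero at the left end, so $\int_{J'}B\le\frac14\int_JB$. Therefore
$$\tfrac12\int_JA\le\int_{J'}A\le\tfrac14\int_JB+4\varepsilon\le\tfrac14\int_JA+5\varepsilon ,$$
and $\int_JA\le20\varepsilon$. The final affine interval is treated in the same way. Thus $\int|g-u|\le43\varepsilon$, and summation over the intervals ends the proof. ∎

**Lemma 2.2.** *Let $h_1,\dots,h_q$ be concave and Lipschitz on $[a,b]$, and $t=\sum_jt_{h_j}$. Every concave $u\le t$ equal to $t$ at $a$ and $b$ is a sum $\sum_ju_j$, with $u_j$ admissible for $h_j$.*

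*Proof.* Write $t_{h_j}(x)=\ell_j(x)-m_j|x-z_j|$, with $\ell_j$ affine, $m_j\ge0$ and $z_j\in[a,b]$. Put $\mu=\sum_jm_j\delta_{z_j}$. Extend $u$ by $t$ outside $[a,b]$. The extension is concave, and $\nu=-u''/2$ is a positive measure on $[a,b]$. Comparison of $u$ and $t$ on the two half-lines shows that $\nu$ and $\mu$ have the same mass and first moment, and that
$$u(x)=\sum_j\ell_j(x)-\int|x-y|\,d\nu(y).$$
The inequality $u\le t$ then says that $\mu$ precedes $\nu$ in the convex order.

By Strassen's theorem [23], two measures in convex order have a martingale coupling. Hence $\nu=\sum_jm_j\nu_j$, where $\nu_j$ is a probability on $[a,b]$ with mean $z_j$. The functions $u_j(x)=\ell_j(x)-m_j\int|x-y|\,d\nu_j(y)$ are concave and sum to $u$. Jensen's inequality gives $u_j\le t_{h_j}$, with equality at $a$ and $b$. ∎

### 2.2. Estimation and tests

**Theorem 2.3.** *Let $d=1$ and $q\le p$. For all $g,\tilde g\in\mathcal C_p$,*
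$$|\Delta_q(g)-\Delta_q(\tilde g)|\le Cpq\,\|g-\tilde g\|_{\mathcal I}.$$

*Proof.* Let $h=\sum_jh_j\in\mathcal C_q$. The ends of the supports of the components of $g,\tilde g,h$ determine at most $6p$ bounded open intervals. Choose a compact subinterval of each, so that the integral of $|g-h|$ outside these subintervals is at most a given $\eta>0$.

On each subinterval all components are concave and Lipschitz. Apply Lemma 2.1 with $t=\sum_jt_{h_j}$ and $k=q+1$, and divide the resulting function by Lemma 2.2. Substitute $u_j$ for $h_j$. If $h_j$ vanishes on the subinterval, so does $u_j$, and the new sum belongs to $\mathcal C_q$. Hence
$$\Delta_q(g)\le\|\tilde g-h\|_1+Cpq\|g-\tilde g\|_{\mathcal I}+\eta .$$
Take the infimum over $h$ and $\eta$, and exchange $g$ and $\tilde g$. ∎

Let $\tau_n=\{2\log(2/\alpha)/n\}^{1/2}$ and $S_{n,q}=\inf_{h\in\mathcal G_q}\|P_n-h\|_{\mathcal I}$. Let $\widehat g_n$ minimize $\|P_n-h\|_{\mathcal I}$, to within $\tau_n$, over a countable $L_1$-dense subset of $\mathcal G_p$.

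**Corollary 2.4.** *Let $d=1$ and $g\in\mathcal G_p$. With probability at least $1-\alpha$, the following hold for all $q\le p$:*

*(i) $|\Delta_q(\widehat g_n)-\Delta_q(g)|\le Cpq\,\tau_n$;*

*(ii) $S_{n,q}\le\tau_n$ if $g\in\mathcal G_q$, and $S_{n,q}>\tau_n$ if $\Delta_q(g)>Cpq\,\tau_n$.*

*Proof.* The Kolmogorov distance between $P_n$ and $g$ exceeds $x$ with probability at most $2e^{-2nx^2}$ [19]. So $\|P_n-g\|_{\mathcal I}\le\tau_n$ with probability at least $1-\alpha$. On this event $\|\widehat g_n-g\|_{\mathcal I}\le3\tau_n$, and $S_{n,q}\le\tau_n$ implies $\inf_{h\in\mathcal G_q}\|g-h\|_{\mathcal I}\le2\tau_n$. Apply Theorem 2.3. ∎

Part (ii) gives the upper bound in Theorem 1.1(a).

## 3. Mixture models in several dimensions

Throughout this section $d\ge2$.

### 3.1. Local bounds

Let $P\subset B(0,d)$ be a convex body and $Q$ its closed $c_0$-neighbourhood, with $0<c_0\le1$. Constants in this subsection depend only on $d$, $c_0$ and a number $L\ge1$. We always take $0<a\le2L$ and $\delta>0$.

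A *tangent plane* of a concave function $u$ at $x$ is an affine function $\ell\ge u$ on $Q$ with $\ell(x)=u(x)$. If $0\le u\le L$ on $Q$, the tangent planes at points of $P$ have slope at most $L/c_0$.

The first part of the next lemma is Dudley's classical bound [9]. Both lemmas use Minty's change of variables $(x,\xi)\mapsto x-\xi$ [20].

**Lemma 3.1.** *Let $u$ be concave on $Q$, with tangent planes of slope at most $L/c_0$ at points of $P$.*

*(i) There are at most $Ca^{-d/2}$ tangent planes whose minimum is at most $u+a$ on $P$.*

*(ii) Let $Z$ be the set of endpoints of segments of length $\delta$ in $P$ on which $u$ is affine. There are at most $C\delta^{-1}a^{-(d-1)/2}$ tangent planes whose minimum is at most $u+a$ on $Z$.*

*Proof.* For as long as possible, choose points $x_i$ of the set considered, and tangent planes $\ell_i$ at $x_i$ with gradients $\xi_i$, such that $\ell_k(x_i)>u(x_i)+a$ for all $k<i$. In case (i) put $S_i=\{x_i\}$. In case (ii) take $\ell_i$ tangent at the midpoint of the segment, so that $\ell_i=u$ on the whole segment, and let $S_i$ be the half of the segment containing $x_i$.

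Let $k<i$, $z\in S_k$ and $z'\in S_i$. The function $\ell_k-u$ is nonnegative and affine on the segment of $x_i$, so $(\ell_k-\ell_i)(z')>a/2$. Also $(\ell_k-\ell_i)(z)\le0$. Hence
$$|(z'-\xi_i)-(z-\xi_k)|^2\ge4(\xi_k-\xi_i)\cdot(z'-z)>2a .$$
The $\sqrt{a/2}$-neighbourhoods of the sets $S_i-\xi_i$ are therefore disjoint. They lie in a ball of radius $C$. Each has volume at least $ca^{d/2}$ in case (i) and $c\delta a^{(d-1)/2}$ in case (ii). This bounds the number of steps, and when the selection stops the planes have the required property. ∎

For $x\in P$ define
$$\partial_au(x)=\{\xi:\ u(y)\le u(x)+\xi\cdot(y-x)+a\ \text{ for all }y\in Q\}.$$

**Lemma 3.2.** *Let $u:Q\to[0,L]$ be concave. Let $W_{a,\delta}$ be the set of $(x,\xi)\in P\times\mathbb R^d$ such that $\xi\in\partial_au(x)\cap\partial_au(z)$ for some $z\in P$ with $|z-x|=\delta$. Then*
$$|W_{a,\delta}|\le C\delta^{-1}a^{(d+1)/2}.$$

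*Proof.* The set is compact, and $|\xi|\le C$ on it. By Fubini's theorem it suffices to prove the bound for each section $V=\{x:(x,x-m)\in W_{a,\delta}\}$, $m\in\mathbb R^d$.

If $\xi\in\partial_au(z)$ and $\xi'\in\partial_au(y)$, adding the two defining inequalities gives $(\xi'-\xi)\cdot(y-z)\le2a$. Let $x,y\in V$, and let $x+\delta e$ be the second point associated with $x$. Apply this inequality with $\xi'-\xi=y-x$, first for $z=x$ and then for $z=x+\delta e$. It yields
$$|y-x|^2\le2a,\qquad e\cdot(y-x)\ge-2a/\delta .$$
So the convex hull of $V$ has diameter at most $\sqrt{2a}$, and each point of $V$ is within $2a/\delta$ of the boundary of this hull. The boundary has area at most $Ca^{(d-1)/2}$, which gives $|V|\le Ca^{(d-1)/2}\,a/\delta$. ∎

**Proposition 3.3.** *Let $g,h:Q\to[0,L]$ be continuous and concave, and suppose that for some $\sigma>0$*
$$|\langle g-h\rangle_E|\le\sigma|E|^{-1/2}\quad\text{for every ellipsoid }E\subset Q.\tag{3.1}$$

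*(i) We have $\int_P|g-h|\le C\sigma^{4/(d+4)}$.*

*(ii) There is a continuous concave $h^*\ge0$ on $P$ which equals $h$ on $\partial P$, lies below every tangent plane of $h$ at a point of $\partial P$, and satisfies*
$$\int_P|g-h^*|\le C\sigma^{4/(d+3)}.$$

*Proof.* Let $\ell\ge h$ be affine on $Q$. The set $\{g\ge\ell+a\}$ is convex, and $g-h\ge a$ on it. Applying (3.1) to its John ellipsoid gives
$$|\{x\in Q:g(x)\ge\ell(x)+a\}|\le C\sigma^2a^{-2}.\tag{3.2}$$
With Lemma 3.1(i) this yields $|\{x\in P:g\ge h+2a\}|\le C\min(1,\sigma^2a^{-(d+4)/2})$. Integrating in $a$ and exchanging $g$ and $h$ proves (i).

For (ii), let $\bar h$ be the infimum of all tangent planes of $h$ at points of $\partial P$. Let $\varphi$ equal $\max(g,h)$ on $\partial P$ and $g$ elsewhere on $Q$, and let $u$ be the least concave majorant of $\varphi$ on $Q$. Put
$$h^*=\min(\bar h,u).$$
On $\partial P$ we have $\bar h=h\le u$, so $h^*$ has all the stated properties except possibly the last one. Moreover $|g-h^*|\le(g-\bar h)_++(u-g)$.

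Let $P_\delta$ be the set of points of $P$ at distance at least $\delta$ from $\partial P$. We shall prove that
$$|P_\delta\cap\{g-\bar h\ge2a\}|+|P_\delta\cap\{u-g\ge2a\}|\le C\sigma^2\delta^{-1}a^{-(d+3)/2}.\tag{3.3}$$
Since $|P\setminus P_\delta|\le C\delta$, the choice $\delta=\sigma a^{-(d+3)/4}$ then bounds the volumes of both level sets in $P$ by $C\min(1,\sigma a^{-(d+3)/4})$. As $(d+3)/4>1$, integration in $a$ gives (ii).

*Step 1: the first term of (3.3).* Let $x\in P_\delta$. By compactness, $\bar h(x)=\ell(x)$ for a tangent plane $\ell$ of $h$ at some $y\in\partial P$. Then $\bar h(y)=\ell(y)$ as well, so $\bar h=\ell$ on $[x,y]$. Thus $P_\delta$ is contained in the set $Z$ of Lemma 3.1(ii) for $\bar h$. Each plane given by that lemma majorizes $h$. Summing (3.2) over these planes gives the bound.

*Step 2: a pointwise bound for $u-g$.* Let $\ell$ be a tangent plane of $u$ at $x\in P$. Let $E$ be an ellipsoid centred at $0$ such that $x+E\subset Q$ and $\ell-u\le a$ on $x+E$. We claim that
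$$u(x)-g(x)\le a+3N,\qquad N=2^d\sigma|E|^{-1/2}.\tag{3.4}$$
The argument is in the spirit of the confidence bands of [10]. Put $F=x+E/2$ and $\psi(y)=\langle g\rangle_{(y+F)/2}$, which is a concave function of $y\in Q$. Concavity of $g$ gives $2\psi(y)\ge g(y)+\langle g\rangle_F$. Concavity of $h$ and (3.1) give $2\psi(y)\ge h(y)+\langle g\rangle_F-3N$. So $2\psi-\langle g\rangle_F+3N$ is a concave majorant of $\varphi$, hence of $u$.

By Jensen's inequality, $\psi(y)\le g((x+y)/2)$. For the nonnegative function $A=\ell-g$ and $y\in x+E$ we obtain
$$2A\big((x+y)/2\big)\le(\ell-u)(y)+\langle A\rangle_F+3N\le a+\sup_FA+3N .$$
The point $(x+y)/2$ ranges over $F$. Therefore $\sup_FA\le a+3N$, which implies (3.4).

*Step 3: passage to slopes.* We show that
$$x\in P,\quad u(x)-g(x)\ge2a\quad\Longrightarrow\quad|\partial_au(x)|\ge c\,a^{d+2}\sigma^{-2}.\tag{3.5}$$
Polarity is used in a similar way for polytope approximation in [1]. Let $\ell$ be tangent to $u$ at $x$, with gradient $\xi$, and put $\chi(z)=(\ell-u)(x+z)$. The set $S=\{z\in Q-x:\chi(z)\le a\}$ is a convex body with $0$ in its interior. Let $S^\circ$ be its polar.

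If $\chi(z)>a$, then $az/\chi(z)\in S$ by convexity. So every $\zeta\in aS^\circ$ satisfies $\zeta\cdot z\le a+\chi(z)$ on $Q-x$. This means that $\xi-aS^\circ\subset\partial_au(x)$.

Let $w+D$ be the John ellipsoid of $S^\circ$, with $D$ centred at $0$. Since $0\in S^\circ\subset w+dD$, we have $S^\circ\subset2dD$. Hence $S$ contains the centred ellipsoid $E=(2d)^{-1}D^\circ$, and $|E|\,|S^\circ|\ge c$. By (3.4), $|E|\le C\sigma^2a^{-2}$. Thus $|\partial_au(x)|\ge a^d|S^\circ|\ge ca^{d+2}\sigma^{-2}$.

*Step 4: the second term of (3.3).* Let $Y=P_\delta\cap\{u-g\ge2a\}$ and $x\in Y$. Since $\varphi$ is upper semicontinuous on a compact set, $x$ is a convex combination, with positive weights, of finitely many points $y_i$ such that $u(y_i)=\varphi(y_i)$ and $u$ is affine on their convex hull.

Let $\ell$ be a tangent plane of $g$ at $x$. The function $u-\ell$ is affine on this hull and at least $2a$ at $x$. It is therefore at least $2a$ at some $y_i$, and $u-g\ge u-\ell\ge2a$ on $[x,y_i]$. In particular $\varphi(y_i)>g(y_i)$, so $y_i\in\partial P$.

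Take $z\in[x,y_i]$ with $|z-x|=\delta$, and let $x'=(x+z)/2$. For $\xi\in\partial_au(x')$, the function
$$y\mapsto\sup_{w\in Q}\{u(w)-\xi\cdot w\}-\{u(y)-\xi\cdot y\}$$
is nonnegative and affine on $[x,z]$, and at most $a$ at $x'$. It is at most $2a$ at both ends, so $(x,\xi)\in W_{2a,\delta}$. Now (3.5) at $x'$, Fubini's theorem and Lemma 3.2 give
$$c\,a^{d+2}\sigma^{-2}|Y|\le|W_{2a,\delta}|\le C\delta^{-1}a^{(d+1)/2}.$$
This completes the proof of (3.3). ∎

### 3.2. Tests for the number of components

We now cut the space into cells which keep away from the boundaries of all the supports. The recursion resembles the hierarchical cuttings of [5].

**Lemma 3.4.** *Let $K_1,\dots,K_m$ be nonempty bounded open convex sets, $T$ a convex body, and $0<\gamma<2/(d+2)$. Up to a null set, $T$ is a countable union of cells $A_i(P_i)$ with disjoint interiors, where $A_i$ is an invertible affine map and $P_i\subset B(0,d)$ is a convex body, such that:*

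*(i) the image under $A_i$ of the closed $c_0$-neighbourhood of $P_i$ is, for every $j$, contained in $K_j$ or disjoint from it;*

*(ii) $\sum_i|\det A_i|^{1-\gamma}\le C|T|^{1-\gamma}$.*

*The constants $c_0$ and $C$ depend only on $d,m,\gamma$.*

*Proof.* Choose affine coordinates in which $B(0,1)\subset T\subset B(0,d)$. The signed distance $s_j$ to $\partial K_j$, negative in $K_j$, is convex and 1-Lipschitz. Let $\eta\in(0,1)$.

By Lemma 3.1(i), applied to $-\sum_js_j$ on the unit neighbourhood of $T$, the body $T$ splits into at most $C\eta^{-d/2}$ convex parts. On each, $\sum_js_j$ exceeds one of its supporting affine functions by at most $\eta$. That affine function is a sum of supporting affine functions $\ell_j$ of the $s_j$. Hence $\ell_j\le s_j\le\ell_j+\eta$ on the part.

Cut each part along $\ell_j=\pm2\eta$, for all $j$, into at most $3^m$ convex pieces, and discard those of volume zero. A piece on which $|\ell_j|\ge2\eta$ for every $j$ becomes a cell, with the present coordinates. It satisfies (i) with $c_0=\eta/2$, and its map has determinant at most $C|T|$.

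The other pieces $T'$ lie in $\bigcup_j\{|s_j|\le3\eta\}$. The boundary of a convex set has area at most $C$ inside $B(0,d)$, so by the coarea formula these pieces have total volume at most $C\eta|T|$. Hölder's inequality gives
$$\sum|T'|^{1-\gamma}\le(C\eta^{-d/2})^{\gamma}(C\eta|T|)^{1-\gamma}=C\eta^{1-\gamma(d+2)/2}|T|^{1-\gamma}.$$
Fix $\eta$ so small that $\sum|T'|^{1-\gamma}\le\frac12|T|^{1-\gamma}$ and $\sum|T'|\le\frac12|T|$. Repeat the construction in every $T'$. The uncovered volume tends to zero, and the contributions of the successive generations to (ii) are bounded by a geometric series. ∎

For two probabilities define
$$\mathsf d(\mu,\nu)=\sup_E\big|\sqrt{\mu(E)}-\sqrt{\nu(E)}\big|,$$
the supremum being over all ellipsoids.

**Theorem 3.5.** *Let $d\ge2$ and $g,h\in\mathcal G_p$. With $C$ depending only on $d$ and $p$,*
$$\|g-h\|_1\le C\,\mathsf d(g,h)^{4/(d+4)}.\tag{3.6}$$
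*If moreover $h\in\mathcal G_1$, then*
$$\Delta_1(g)\le C\,\mathsf d(g,h)^{4/(d+3)}.\tag{3.7}$$

*Proof.* Let $\varepsilon>\mathsf d(g,h)$. Take $\gamma=2/(d+4)$ for (3.6) and $\gamma=2/(d+3)$ for (3.7). Both values are less than $2/(d+2)$.

Let $K_1,\dots,K_m$, $m\le2p$, be the supports of the components of $g$ and $h$. By John's theorem, $K_j$ lies in a parallelepiped $B_j$ of volume at most $C|K_j|$. The hyperplanes of the facets of the $B_j$ divide $\bigcup_jB_j$ into at most $C$ convex bodies $T$. If $K_j$ meets the interior of $T$, then $T\subset B_j$, and by (1.1) the corresponding component is at most $C/|T|$ everywhere.

Apply Lemma 3.4 to each $T$, and put $w_i=|\det A_i|/|T|$. On the $c_0$-neighbourhood of $P_i$, the functions $|T|\,g\circ A_i$ and $|T|\,h\circ A_i$ are continuous, concave and bounded by a constant $L$. Since $|x-y|=|\sqrt x-\sqrt y|(\sqrt x+\sqrt y)$, they satisfy (3.1) with $\sigma=C\varepsilon w_i^{-1/2}$. In the original coordinates, the bound of Proposition 3.3 on this cell becomes
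$$Cw_i\sigma^{2\gamma}\le C\varepsilon^{2\gamma}w_i^{1-\gamma}.$$
By Lemma 3.4(ii), the sum over all cells is at most $C\varepsilon^{2\gamma}$. This proves (3.6).

Now let $h\in\mathcal G_1$ have support $K$, and replace $h$ by the function $h^*$ of Proposition 3.3 on finitely many cells. On a cell outside $K$ we have $\bar h=0$, so $h^*=0$. On $K$ the new function is nonnegative and continuous.

At each point of $K$ it has an affine function touching it locally from above. In the interior of a modified cell, this follows from the concavity of $h^*$. At any other point a tangent plane of $h$ will do, by Proposition 3.3(ii). A continuous function with this property on a convex set is concave, so the new function belongs to $\mathcal C_1$. Its distance to $g$ is at most $C\varepsilon^{2\gamma}$ plus the integral of $|g-h|$ over the unmodified cells. This integral tends to zero as the finite family exhausts the cells, which proves (3.7). ∎

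Ellipsoids form a class of Vapnik–Chervonenkis dimension at most $V=(d+1)(d+2)/2$. Put
$$\kappa_n=2\left\{\frac{V\log(2n+1)+\log(8/\alpha)}n\right\}^{1/2}.$$
Let $G$ be the law with density $g$. The relative deviation inequalities [4, Section 5.1] state that, with probability at least $1-\alpha$, every ellipsoid satisfies
$$|P_n(E)-G(E)|\le\kappa_n\max\{P_n(E),G(E)\}^{1/2}.$$
On this event $\mathsf d(P_n,g)\le\kappa_n$. The test which rejects when
$$T_{n,q}=\inf_{h\in\mathcal G_q}\mathsf d(P_n,h)>\kappa_n$$
therefore has level $\alpha$. On the same event, acceptance implies $\inf_{h\in\mathcal G_q}\mathsf d(g,h)\le2\kappa_n$. Theorem 3.5 then gives the upper bounds in Theorem 1.1(b) and (c).

## 4. Lower bounds for the tests

It suffices to take $p=q+1$. We call a finite set of null and alternative densities *hard* if no test has both error probabilities at most $\alpha$ on it. The next lemma is a form of the moment matching method of [15, 18]. Put $M=\lceil\log n\rceil$ and $\eta=M^{-2}$.

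**Lemma 4.1.** *For each $n$ let $g_\theta=g_0+\sum_{k\le N}\theta_kb_k$, where $g_0$ is a density, $N\le n$ and $N\to\infty$. Assume that the $b_k$ have disjoint supports and satisfy*
$$\int b_k=0,\qquad|b_k|\le g_0,\qquad2n\int b_k^2/g_0\le1.$$
*Call $g_\theta$ null if $\theta\in[0,1]^N$. Call it alternative if $\theta\in[-\eta,1]^N$ has at least $N/3$ coordinates equal to $-\eta$. For large $n$, some finite set of these densities is hard.*

*Proof.* Let $x_i=\{1+\cos(i\pi/M)\}/2$, $0\le i\le M$. Lagrange interpolation gives weights $w_i$ such that $R(-\eta)=\sum_iw_iR(x_i)$ for every polynomial $R$ of degree at most $M$. Their signs alternate. Taking for $R$ the Chebyshev polynomial of $[0,1]$ gives
$$\sum_i|w_i|=\cosh\{M\operatorname{arccosh}(1+2\eta)\}\le\cosh2<4 .$$
The measures $\sum_iw_i^+\delta_{x_i}$ and $\delta_{-\eta}+\sum_iw_i^-\delta_{x_i}$ have the same mass, at most $5/2$. Normalize them to probabilities $\pi_0$ and $\pi_1$. These have the same first $M$ moments, and $\pi_1\{-\eta\}\ge2/5$.

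Draw the $\theta_k$ independently from $\pi_0$ or from $\pi_1$, and observe a Poisson process of intensity $2ng_\theta$. Its restrictions to the supports of the $b_k$ are independent. On the $k$th support, the likelihood ratios $L_s$ of $\theta_k=s$ to $\theta_k=0$ satisfy $\mathbb E_0L_sL_{s'}=\exp(2nss'\int b_k^2/g_0)$. Expanding the exponential gives
$$\mathbb E_0\Big(\int L_s\,d(\pi_0-\pi_1)(s)\Big)^2\le4\sum_{j>M}\frac1{j!}.$$
The total variation distance between the two mixed laws is thus at most $CN/\sqrt{M!}$, which tends to zero. With probability tending to one, the process provides $n$ independent observations from $g_\theta$, and $\pi_1^{\otimes N}$ produces an alternative. So the sum of the two maximal error probabilities of any test is at least $1-o(1)$. ∎

Below, $\beta:\mathbb R^{d-1}\to[0,1]$ is smooth, compactly supported in $(-1,1)^{d-1}$, and equal to one on $[-\frac12,\frac12]^{d-1}$. The letter $Z$ denotes normalizing constants. They do not depend on $\theta$ and are bounded away from zero and infinity.

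### 4.1. One component against two

We use a three-point observation. Suppose that $g\ge c$ at $x-v,x,x+v$, and that
$$g(x-v)-2g(x)+g(x+v)\ge\varepsilon,\qquad0<\varepsilon\le c .$$
Then every component differs from $g$ by at least $\varepsilon/4$ at one of these points. Indeed, it either vanishes at an outer point or is concave on the segment. If this holds for a fixed $v$ and all $x$ in a set $Y$, integration over $Y$ gives $\Delta_1(g)\ge\varepsilon|Y|/12$.

For $d=1$ take $g_t(z)=\frac12+t(|z|-\frac12)$ on $(-1,1)$. Then $g_0\in\mathcal G_1$ and $g_t\in\mathcal G_2$ for small $t>0$. The observation with $v=\frac12$ and $|z|\le\frac14$ gives $\Delta_1(g_t)\ge ct$. Since $\chi^2(g_t,g_0)\le Ct^2$, this pair is hard for $t=c'n^{-1/2}$ with $c'$ small.

For $d\ge2$ let $r=1/\lceil n^{1/(d+3)}\rceil$. Divide $[-1,1]^{d-1}$ into $N=r^{1-d}$ cubes of side $2r$ with centres $y_k$. For $(y,z)\in(-1,1)^{d-1}\times(-1,1)$ put
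$$\kappa_\theta(y)=\delta r^2\sum_k\theta_k\beta\Big(\frac{y-y_k}r\Big),$$
$$Zg_\theta(y,z)=2d-|y|^2-\Lambda\delta^2r^2z^2-\kappa_\theta(y)\big(|z|-\tfrac12\big).$$
Here $\Lambda$ is a large constant and $\delta=\eta/(2\Lambda)$. On each of the halves $z>0$ and $z<0$, the Hessian form of $Zg_\theta$ at a vector $(v,w)$ is at most
$$-2|v|^2-2\Lambda\delta^2r^2w^2+C\delta|v|^2+C\delta r|v||w|,$$
where $C$ depends only on $\beta$. This is nonpositive for $\Lambda$ and $n$ large, so $g_\theta\in\mathcal G_2$. If $\theta\in[0,1]^N$, the derivative in $z$ jumps downwards or not at all at $z=0$, so $g_\theta\in\mathcal G_1$.

Suppose that $\theta_k=-\eta$, that $y$ is in the central cube of side $r$ about $y_k$, and that $|z|\le\frac14$. The second difference of $Zg_\theta$ in $z$, with step $\frac12$, is then
$$\delta r^2\{\eta(1-2|z|)-\Lambda\delta/2\}\ge\delta\eta r^2/4 .$$
For an alternative these points fill a volume at least $c$, so $\Delta_1(g_\theta)\ge c\eta^2r^2$. Finally $n\int b_k^2/g_0\le Cn\delta^2r^{d+3}\to0$. Lemma 4.1 applies and proves the lower bound in Theorem 1.1(b).

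### 4.2. Two components against three

Let $d\ge2$ and write $x=(x_1,x')$. We choose a density which forces one of two components to be a fixed cylinder. The null hypothesis then constrains the curvature of the other component on a set of full dimension.

Choose a smooth function $\zeta$, compactly supported in $(-1,1)$, with $\int\zeta=0$ and $\zeta''\le2$, and with $\zeta''=2$ on some interval. To obtain $\zeta''$, take a narrow bump with a plateau of height 2, and cancel its moments of orders $0,1,2$ by a small function supported elsewhere.

Put $\omega(x)=\zeta(x_1)\beta(x')$. Since $1-\beta$ is nonnegative with bounded Hessian, $|\nabla\beta|^2\le C(1-\beta)$. The mixed term in the Hessian form of $\omega$ is therefore at most $2(1-\beta)v_1^2+C|v'|^2$. Hence, for some constant $\Lambda$,
$$v^T\nabla^2\omega\,v\le2v_1^2+\Lambda|v'|^2 .$$

Let $r=1/\lceil C_1n^{1/(d+4)}\rceil$, and divide $[-1,1]^d$ into $N=r^{-d}$ cubes of side $2r$ with centres $x^{(k)}$. Define
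$$u_\theta(x)=B-x_1^2-\Lambda|x'|^2+r^2\sum_k(1-\theta_k)\,\omega\Big(\frac{x-x^{(k)}}r\Big),$$
where the constant $B$ ensures that $u_\theta\ge20$ on $[-1,1]^d$. On the $k$th cube the Hessian form of $u_\theta$ is at most $-2\theta_kv_1^2$. If $\theta_k=-\eta$, then $\partial_1^2u_\theta=2\eta$ on a box with sides at least $cr$, which we call a bad box. With $\phi(x)=2-x_1^2$, put
$$Zg_\theta=\phi\,1_{(-1,1)^{d-1}\times(-9,9)}+u_\theta\,1_{(-1,1)^d}.$$
If $\theta\in[0,1]^N$, then $u_\theta$ is concave and $g_\theta\in\mathcal G_2$. For every $\theta\in[-\eta,1]^N$ the sum $\phi+u_\theta$ is concave, so cutting at $x_d=\pm1$ shows that $g_\theta\in\mathcal G_3$. The conditions of Lemma 4.1 hold if $C_1$ is large.

It remains to bound $\Delta_2(g_\theta)$ from below. Let the three points $x+ite_1$, $i=-1,0,1$, lie in one bad box, with $t=c'r$ and $c'$ small. Suppose that a sum of two components is within $\varepsilon\le1/10$ of $Zg_\theta$ at the 27 points
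$$x+ite_1+2je_d,\qquad|i|\le1,\quad|j|\le4 .$$
Fix $i$. On this line $\phi$ is a constant in $[1,2]$. Denote the values of the two components by $a_j$ and $b_j$, labelled so that $b_0\ge a_0$. Then $b_0\ge10$ and $b_{\pm1}<5$, so concavity on the support forces $b_j=0$ for $|j|\ge2$. For these $j$ we get $|a_j-\phi|\le\varepsilon$, and concavity gives
$$\phi-\varepsilon\le\tfrac12(a_{-2}+a_2)\le a_0\le2a_2-a_4\le\phi+3\varepsilon .$$
Thus $0<a_0\le3$ and $|b_0-u_\theta(x+ite_1)|\le4\varepsilon$.

Both components are now known to be positive at the three points $x+ite_1$. The one which is at most 3 at $x$ is at most 6 at $x\pm te_1$, by concavity. So the labelling is the same on the three lines. Concavity of the larger component then gives $2\eta t^2\le16\varepsilon$.

For large $n$, every member of $\mathcal C_2$ therefore differs from $g_\theta$ by at least $c\eta r^2$ at one of the 27 points. For an alternative, the possible points $x$ fill a volume at least $c$. Integration gives $\Delta_2(g_\theta)\ge c\eta r^2$, which is the lower bound in Theorem 1.1(c) for $q=2$.

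### 4.3. Additional components

**Lemma 4.2.** *Let $g$ be a bounded density and $f_t$ the uniform density on a ball $B_t$ of volume $t$. Then*
$$\liminf_{t\to0}\Delta_{q+1}\big((g+f_t)/2\big)\ge\Delta_q(g)/4 .$$

*Proof.* As $\Delta_q(g)\le1$, it suffices to consider $h\in\mathcal C_{q+1}$ at distance $\varepsilon\le1/4$ from $(g+f_t)/2$. Then $\int h\le2$ and $\int_{B_t}h\ge1/4$. Remove the components whose supremum exceeds $t^{-1/2}$. For small $t$ there is at least one, so the remaining sum $h'$ belongs to $\mathcal C_q$.

By (1.1), the removed supports have total volume $O(t^{1/2})$, and $h'=h$ outside them. Also $h'\le h$ and $\int_{B_t}h'=O(t^{1/2})$. Bounding the positive and negative parts of $g/2-h'$ separately gives $\|g/2-h'\|_1\le\varepsilon+O(t^{1/2})$, uniformly in $h$. The left side is at least $\Delta_q(g)/2$. ∎

A sample from $(g+f_t)/2$ can be generated from a sample from $g$ by randomization. For small $t$, this map therefore turns a finite hard set of bounded densities for $(q,q+1)$ into one for $(q+1,q+2)$, and divides the separation by at most 5. Induction from Section 4.1 for $d=1$, and from Section 4.2 for $d\ge2$, completes the proof of Theorem 1.1. ∎

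## 5. Mixture models of symmetric concave densities

We return to $d=1$ and to the class of [21], with concavity understood on the support. The null hypothesis is that $g$ is one component, symmetric about an unknown centre. The alternatives are the densities which are sums of at most $p$ symmetric components and lie at $L_1$ distance at least $\rho$ from the cone of symmetric components. Let $\rho_n^{\rm s}$ be the separation rate.

**Theorem 5.1.** *For $p\ge2$ there are $c,C>0$, depending only on $p$ and $\alpha$, such that for all large $n$*
$$c\,n^{-4/9}\le\rho_n^{\rm s}\le C(\log n/n)^{4/9}.$$

*Proof.* Write $g^s(x)=g(2s-x)$.

*Lower bound.* Let $f(x)=1-|x|+(1-x^2)/4$ on $(-1,1)$, and
$$Zg_0(x)=f(x+\tfrac12)+f(x-\tfrac12).$$
At $\pm\frac12$ the derivative of the right side jumps by $-2+\frac32<0$. So $g_0$ is concave on $(-\frac32,\frac32)$ and symmetric, although it mixes two members of the class with different centres. This is the failure of identifiability mentioned in the introduction.

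Divide $[\frac14,\frac34]$ into $N$ intervals of length $2r$ with centres $x_k$. Let $b_k(x)=c_1r^2\zeta((x-x_k)/r)$, with $\zeta$ as in Section 4.2 and $c_1$ a small constant. For $\theta\in\{-1,1\}^N$ the function
$$f_\theta(x)=f(x)+\sum_k\theta_k\{b_k(x)+b_k(-x)\}$$
is a symmetric component. Put $Zg_\theta(x)=f_\theta(x+\frac12)+f(x-\frac12)$.

A function symmetric about $s$ is at distance at least $\frac12\|g_\theta-g_\theta^s\|_1$ from $g_\theta$. We have $\|g_0-g_0^s\|_1\ge c\min(|s|,1)$ and $\|g_\theta-g_0\|_1\le Cr^2$. So this distance is at least $cr^2$ if $|s|\ge C_2r^2$, with $C_2$ large.

If $|s|<C_2r^2$, then on $[-\frac54,-\frac34]$ we have $g_\theta^s=g_0^s$, and $g_0-g_0^s$ is affine. This interval carries $N$ bumps of $g_\theta$. On its own subinterval, each is at $L_1$ distance at least $cr^3$ from the affine functions. The distance is again at least $cr^2$.

We conclude by Ingster's method [14]. Let $w_k\le Cr^5$ be the integral of the square of the $k$th perturbation of $g_0$ divided by $g_0$. For independent uniform sign vectors $\theta,\theta'$, the averaged likelihood ratio has second moment
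$$\mathbb E\Big(1+\sum_k\theta_k\theta_k'w_k\Big)^n\le\prod_k\cosh(nw_k)\le\exp(Cn^2r^9).$$
This is as close to one as required when $r$ is a small multiple of $n^{-2/9}$, and the lower bound follows.

*Upper bound.* Let $\|f\|_{\mathcal A_k}$ be the supremum of $\sum_i|\int_{J_i}f|$ over partitions into $k$ intervals. By [7, Theorem 1], for $k\ge2$ there is a test which distinguishes $f_1=f_2$ from $\|f_1-f_2\|_{\mathcal A_k}\ge\varepsilon$, with error at most $1/3$, from
$$C\max(k^{4/5}\varepsilon^{-6/5},k^{1/2}\varepsilon^{-2})$$
observations of each of two arbitrary densities on $[0,1]$. An increasing change of variable extends it to $\mathbb R$.

Take $\rho=C_3(\log n/n)^{4/9}$, $\varepsilon=\rho/2$ and $k=\lceil C_4\rho^{-1/2}\rceil$, choosing first $C_4$ and then $C_3$ large. A majority vote over $C\log n$ disjoint blocks has error at most $n^{-3}$ and uses at most $n/4$ observations from each density.

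Place $n^2+1$ equally spaced points $s$ between the minimum and the maximum of the first half of the sample. For each $s$, test $g=g^s$ using the third quarter of the sample and the reflected fourth quarter. Accept the null hypothesis if at least one of these tests accepts and the test of Corollary 2.4, with $q=1$ and level $\alpha/2$, also accepts.

Under the null hypothesis let $K$ be the support. With probability $1-o(1)$, uniformly in $g$, some grid point $s$ is within $|K|n^{-2}$ of the centre. The total variation of the function $g$ is at most $4/|K|$, so $\|g-g^s\|_1\le8n^{-2}$. The test at $s$ therefore accepts with probability $1-O(n^{-1})$, and the level is at most $\alpha$ for large $n$.

Under an alternative, there are two cases. If $\Delta_1(g)>Cn^{-1/2}$, the test of Corollary 2.4 rejects with probability at least $1-\alpha/2$. Otherwise some component $f$ satisfies $\|g-f\|_1\le C'n^{-1/2}$. For every $s$, the function $\min(f,f^s)$ is a symmetric component at distance $\frac12\|f-f^s\|_1$ from $f$. Hence $\|f-f^s\|_1\ge\rho$ for large $n$.

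A planar convex body contains a polygon with $m$ vertices which misses at most a fraction $Cm^{-2}$ of its area [22]. Apply this to the region under the graph of $f$. It gives a piecewise affine function within $Cm^{-2}$ of $f$ in $L_1$, whose difference with any of its reflections has $O(m)$ changes of sign. With $m$ a small multiple of $k$, we obtain for every $s$
$$\|g-g^s\|_{\mathcal A_k}\ge\rho-Ck^{-2}-2C'n^{-1/2}\ge\rho/2 .$$
All the tests on the grid then reject, with probability at least $1-(n^2+1)n^{-3}$. ∎
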